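# Near Optimal Bayesian Active Learning for Implicit and Unknown Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must we know about a decision in order to gather information for it? We study Bayesian active learning with overlapping decision regions when the decisions are too numerous to list, or are not yet known. We give a polynomial-time algorithm, *Hyperedge Voting* (HEV). Its guarantees depend on the VC dimension $d$ of the tests and the depth $L$ of the competing policy, and stay bounded as hypotheses and decisions become more numerous.

If an error $\epsilon$ is tolerated, nothing about the decision need be known. A single policy comes within $\epsilon$ of the optimal nonmyopic value of information for all decision problems at once, using $O(\epsilon^{-1}d\log(L/\epsilon))$ times the budget. If the decision must be certain to succeed, a feasibility test for sets of hypotheses suffices. For $n$ hypotheses and regions of Helly number $k$, we obtain the approximation ratio $O(k\min\{\log n,\,d\log(kL)\})$. The first bound is optimal up to its logarithm. The second is optimal up to a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

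## 1 Introduction

A learner often runs tests in order to act on the result. A robot touches an object before it pushes a button, and a recommender asks for comparisons before it makes a suggestion. Javdani et al. (2014) modeled such tasks as *Decision Region Determination* (DRD). Each decision succeeds on a region of hypotheses, regions may overlap, and testing ends once the consistent hypotheses fit in one region.

Their Hyperedge Cutting algorithm (HEC) greedily removes $k$-tuples of hypotheses that share no decision. Its running time is exponential in $k$. Its stated ratio is $k\ln(1/p_{\min})+1$, where $p_{\min}$ is the least prior probability. The covering theorem behind this ratio had a gap (Nan and Saligrama, 2017), which has since been repaired up to a constant (Al-Thani et al., 2024).

In the motivating applications, the hypotheses are particles drawn from a continuum, and the decisions form another continuum. Refining the particles makes the bound diverge, even when a few tests still suffice. Listing the decisions may be impossible. We would like a guarantee that reflects the dimensions of the task and is unaffected by how finely it is discretized.

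For disjoint regions, ratio $O(\log n)$ is known (Gupta et al., 2017; Cicalese et al., 2017). For identifying a hypothesis there are refinements under a uniform prior (Li et al., 2020) or a margin assumption (Gonen et al., 2013). For overlapping regions, the ratio of Chen et al. (2015) grows with the number of regions. Navidi et al. (2020) obtain $O(\log n+\min\{s,r\log s\})$ when regions have size at most $s$ and each hypothesis lies in at most $r$ of them. Their general algorithm, applied to a list of all hyperedges, also gives $O(k\log n)$ in time $n^{O(k)}$. Our closest technical precursor is the reweighting method of Clarkson (1993) and Brönnimann and Goodrich (1995), which approximates the nonadaptive hitting set problem within $O(d\log(d\,\mathrm{OPT}))$.

Our contributions are as follows:

1. We construct one policy that is near optimal for every decision problem, up to an additive error (Theorem 1).
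2. We solve DRD in polynomial time given only an oracle for the decisions, with a ratio that does not grow with the number of hypotheses or decisions (Theorem 2).
3. We show that this ratio is optimal. In the oracle setting, even the leading constant of $k\ln(1/p_{\min})$ cannot be lowered (Theorem 3).

## 2 Problem Statement

We have a set $\mathcal H$ of $n\ge2$ hypotheses with a positive prior $P$, and a set $\mathcal T$ of $m$ tests with costs $c_t>0$. Test $t$ has outcome $h(t)$ under hypothesis $h$. The table of outcomes is given, and all input numbers are rational.

A *policy* $\pi$ is a decision tree. It runs the tests $\mathcal T(\pi,h)$ on $h$, and its expected cost is
$$\mathcal C(\pi)=\sum_h P(h)\sum_{t\in\mathcal T(\pi,h)}c_t .$$
Its *depth* is $\max_h|\mathcal T(\pi,h)|\le m$. We identify each leaf with the set of hypotheses that reach it.

**Test dimension.** Let $d\ge1$ be an integer such that, for every $h$, the family of sets $\{t:g(t)\ne h(t)\}$, $g\in\mathcal H$, has VC dimension at most $d$. For binary outcomes, this says that $\mathcal H$ has VC dimension at most $d$.

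**Unknown decisions.** A decision problem is a set $\mathcal A$ with a utility $U:\mathcal H\times\mathcal A\to[0,1]$. The value of a policy is
$$\mathrm{VoI}_U(\pi)=\sum_{\text{leaves }V}P(V)\,\sup_{a\in\mathcal A}\mathbb E[U(h,a)\mid h\in V].$$
For a randomized policy, value and cost are averaged over its coins. Our first goal is a policy of high value that is built without knowing $\mathcal A$ or $U$.

**Implicit decisions.** In DRD, a family of regions $r\subseteq\mathcal H$ covers $\mathcal H$. A policy is *feasible* if each leaf lies in a region, and we assume that such a policy exists. The *Helly number* is the least $k\ge2$ such that every set lying in no region has a subset of at most $k$ hypotheses lying in no region. By Theorem 1 of Javdani et al., it is at most the hyperedge cardinality used by HEC.

The regions are accessed only through a *hyperedge oracle of order $k\ge2$*. Given $V\subseteq\mathcal H$, the oracle either *accepts* $V$, or rejects it and returns a distribution $\nu$ on $V$ with
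$$\nu(V\setminus r)\ge 1/k\qquad\text{for every region }r. \tag{1}$$
It therefore accepts every subset of a region. Section 4 shows that a feasibility test gives an oracle that accepts only those sets, and whose order is the Helly number. Our second goal is a cheap policy all of whose leaves are accepted.

Greedy hyperedge cutting can lose a factor $\Omega(\log n)$ even when $k=d=L=2$, as the classical bad example for greedy set cover shows. Put a hypothesis $h_0$ of mass $1/2$ in its own region. Let the other region be a uniformly weighted grid with two rows, whose columns form blocks of widths $1,2,\dots,2^{J-1}$. Each test asks for membership in a row or a block, and is negative on $h_0$. The two row tests suffice, but HEC runs all $J$ block tests on $h_0$.

## 3 The HEV Algorithm

### 3.1 Overview

Each hypothesis holds a *ballot*, a fractional set of tests that it would like to see run. The policy samples each test according to the median ballot among the hypotheses that are still consistent. The cost of a test can then be charged to the hypotheses that voted for it.

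The ballots are trained offline. At each leaf, a hypothesis raises its vote for the tests that would have split the leaf, unless that vote is already above the median. After enough rounds, a competing policy has little left to learn at a typical leaf.

### 3.2 Voting policy construction

Fix a positive distribution $Q$ on some $\mathcal H'\subseteq\mathcal H$, a budget $B>0$, a depth $L\ge1$ and a rate $\lambda>0$. Define the *size* of test $t$ as $w_t=\frac12(c_t/B+1/L)$. Each $h\in\mathcal H'$ holds weights $W_h(t)>0$, and its ballot is
$$x_h(t)=\frac{W_h(t)}{w_t\sum_{t'}W_h(t')}.$$
Since $\sum_t w_tx_h(t)=1$, we have
$$\sum_t c_tx_h(t)\le2B,\qquad \sum_t x_h(t)\le2L. \tag{2}$$

For nonempty $V\subseteq\mathcal H'$, let $\mu_V=Q(\cdot\mid V)$, and let $\bar x_V(t)$ be the least median of $x_h(t)$ under $h\sim\mu_V$. Both $x_h(t)\le\bar x_V(t)$ and $x_h(t)\ge\bar x_V(t)$ have probability at least $1/2$.

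The *voting policy* first draws an independent exponential variable $\theta_t$ of mean 1 for each test. Starting from $V=\mathcal H'$, it runs **all** tests not yet run that satisfy $\theta_t\le\lambda\bar x_V(t)$. It then removes the inconsistent hypotheses from $V$ and repeats, until no new test qualifies.

### 3.3 Relating voting and competing policies

To each leaf $V$ we attach a reference distribution $\rho_V$ on $V$, specified in Section 3.4. We measure how well $t$ splits it by
$$\gamma_V(t)=\min_{o}\ \rho_V(\{g:g(t)\ne o\}),$$
where $o$ ranges over outcomes.

> **Algorithm 1: Reweight$(Q,B,L,\lambda)$**
>
> Set all $W_h(t)=1$. For $i=1,\dots,I$, where $I=\lceil\lambda L\ln(2m)\rceil$:
>
> 1. Draw fresh variables $\theta_t$ and build the tree $\pi_i$ of the voting policy.
> 2. For each leaf $V$, each $h\in V$ and each $t$, set $a_h(t)=\gamma_V(t)\,\mathbb 1[x_h(t)\le\bar x_V(t)]$.
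> 3. Multiply each $W_h(t)$ by $1+a_h(t)/(2Lw_t)$.
>
> Return $\pi_1,\dots,\pi_I$.

Consider any competing policy $\pi^*$. Let $T^*(h)$ be the longest initial part of its run on $h$ that has total size at most 1. For a leaf $V$ of one of our trees, define
$$\Delta_V=\sum_{t\,:\ \mu_V(\{h\,:\,t\in T^*(h)\})\ge3/4}\gamma_V(t).$$
This is the remaining usefulness of the tests that $\pi^*$ runs on most of $V$. For real $k\ge2$, put
$$\Lambda(k,L)=10^4\,k\min\{\log_2 n,\ d\log_2(kL)\}.$$

**Proposition 1.** *Let $\lambda\ge\Lambda(k,L)$, and let $i$ be a uniformly random round. The expected cost of $\pi_i$ under $Q$ is at most $4\lambda B$. For every $\pi^*$ and every rule for choosing the $\rho_V$,*
$$\mathbb E\sum_{\text{leaves }V\text{ of }\pi_i}Q(V)\,\Delta_V\le\frac1{64k}.$$

### 3.4 The Hyperedge Voting (HEV) Algorithm

**Unknown decisions.** Run Algorithm 1 with $Q=P$, $\rho_V=\mu_V$ and $\lambda=\lceil\Lambda(1/\epsilon,L)\rceil$. Execute the tree of a uniformly random round.

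**Implicit decisions.** Use $\rho_V=(\mu_V+\nu)/2$ when the oracle rejects $V$ and returns $\nu$, and $\rho_V=\mu_V$ otherwise. Let $\bar k\ge k$ be any known bound on the order. Starting from $\mathcal H_0=\mathcal H$, stage $j$ does the following.

1. Set $Q=P(\cdot\mid\mathcal H_j)$. Run Algorithm 1 independently $5n$ times for each $L\in\{1,\dots,m\}$, each $B=2^s\min_tc_t\le2\sum_tc_t$ with $s=0,1,\dots$, and each $\lambda\in\{1,2,4,\dots\}$ up to $2\cdot10^4\,\bar k\log_2n$.
2. Add the tree that runs every test to the resulting candidates. Among those whose accepted leaves have $Q$-mass at least $1/2$, select the one of least expected cost under $Q$.
3. Let $\mathcal H_{j+1}$ be the union of its rejected leaves. Stop if this set is empty.

The output policy executes the selected trees in order until it reaches an accepted leaf.

### 3.5 Theoretical Analysis

Our first result says that one policy can stand in for all policies with a given budget. Proofs are in the Appendix.

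**Theorem 1.** *Given $B$, $L\le m$, $d$ and $\epsilon\in(0,1/2]$, HEV computes, in time polynomial in the input size and $1/\epsilon$, a randomized policy $\pi$ with*
$$\mathcal C(\pi)\le O\big(\epsilon^{-1}\min\{\log n,\ d\log(L/\epsilon)\}\big)\cdot B .$$
*Let $\pi^*$ be any policy of depth at most $L$ that never spends more than $B$. Then the entire run of $\pi^*$ can be predicted from the observations of $\pi$ with probability at least $1-\epsilon$. In particular,*
$$\mathrm{VoI}_U(\pi)\ge\mathrm{VoI}_U(\pi^*)-\epsilon\qquad\text{for every utility }U. \tag{3}$$
*Conversely, for all $d,L\ge1$ and $\epsilon\le1/12$, there is a unit-cost instance with $B=L$ on which (3) forces $\mathcal C(\pi)\ge dL/(128\epsilon)$.*

Certainty cannot be obtained this cheaply without knowing the regions. Suppose each test singles out one of $n$ equally likely hypotheses, and the regions are one hypothesis and its complement (Golovin et al., 2010). One test suffices, but a policy that does not know the special hypothesis needs $\Omega(n)$. Our second result shows that an oracle supplies enough knowledge.

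**Theorem 2.** *Given a hyperedge oracle of order $k$, HEV runs in time polynomial in the input size and $\bar k$, and returns a policy $\pi$ that always ends with the consistent hypotheses inside an accepted set. For every feasible policy $\pi^*$ of depth $L\ge1$, with probability at least $1-2^{-n}$,*
$$\mathcal C(\pi)\le O\big(k\min\{\log n,\ d\log(kL)\}\big)\cdot\mathcal C(\pi^*).$$
*For unit costs, with $\ell^*(h)=|\mathcal T(\pi^*,h)|$, we also have*
$$\mathcal C(\pi)\le O(kd)\sum_hP(h)\,\ell^*(h)\log\big(k\,\ell^*(h)\big).$$

The algorithm is not told $d$ or $L$. By the last bound, a rare long branch of $\pi^*$ matters only in proportion to its probability.

**Theorem 3.** *Fix an integer $k\ge2$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider DRD with unit-cost binary tests, Helly number $k$ and a polynomial-time feasibility test.*

*(a) For any fixed $\epsilon>0$, no randomized polynomial-time algorithm has ratio $(1-\epsilon)k\ln(1/p_{\min})$. Hence none has ratio $(1-\epsilon)k\ln n$.*

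*(b) For any fixed $d\ge32$, none has ratio $\frac1{50}kd\ln(km)$ on instances of test dimension $d$.*

Since $L\le m$, both terms of the minimum in Theorem 2 are tight up to an absolute constant. The hard instances have exponentially many regions, so Theorem 3 makes no claim about listed regions.

## 4 Efficient Implementation

Each voting tree has at most $n$ leaves and depth at most $m$. Each weight is a product of at most $I$ rationals of polynomial length. We treat the $\theta_t$ as exact. Each is compared with at most $n$ distinct numbers, so polynomially many random bits reproduce the comparisons with exponentially small error. It remains to supply the oracle.

**Proposition 2.** *(i) Suppose we can test whether a set lies in a region. Then $n+1$ such tests give an oracle that accepts exactly those sets, and whose order is the Helly number. We may take $\bar k=n$.*

*(ii) Let $\mathrm{loss}(h,a)\in[0,1]$, $\tau\ge0$ and $\delta\in(0,1]$. Let each lottery over decisions define the region where its expected loss is at most $\tau$. Suppose we can find a decision of least expected loss under any distribution on $\mathcal H$. Then $O(\delta^{-2}\log n)$ such calls give an oracle of order $2/\delta$. Whenever it accepts $V$, it finds a lottery of loss at most $\tau+\delta$ on every $h\in V$.*

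Thus a slack of $\delta$ replaces the Helly number by $2/\delta$, whatever the decision space. If the losses are convex in the decision, the lottery can be replaced by its mean. The factor $1/\delta$ is necessary (Section 7.5).

## 5 Applications

### 5.1 Comparison-based learning

Let the user be a point in $\mathbb R^p$. Asking which of two items is closer tests membership in a halfspace, so $d\le p$. Suppose we must output a point within a fixed distance of the user. Helly's theorem gives $k\le p+1$, and feasibility is a smallest enclosing ball problem. HEV has ratio $O(p^2\log(2pL))$, however many users and items there are.

Decisions may also be combinatorial. Suppose each user assigns nonnegative costs to the edges of a graph, and the loss of a route is its normalized regret. Proposition 2(ii) then needs only shortest path computations, and the ratio is $O(p\,\delta^{-1}\log(2L/\delta))$.

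### 5.2 Touch based localization

Let a pose have $p$ parameters. Suppose the outcome of each guarded move is determined by the signs of at most $s$ polynomials of degree at most $s$. Counting sign patterns gives $d=O(p\log 2s)$ (Goldberg and Jerrum, 1995). If the successful pushes for each pose form a convex subset of $\mathbb R^q$, then $k\le q+1$. For fixed geometry the ratio is $O(\log 2L)$. The pushes need not be sampled, and the number of particles does not enter the ratio.

## 6 Conclusions

We have separated two costs of active learning for decisions. The dimension of the tests controls the cost of learning what any competitor could learn, and this requires no knowledge of the decision. The Helly number controls the cost of being certain. Polynomial time and oracle access suffice to achieve the optimal dependence on both.

The running time still depends polynomially on the number of hypotheses, and the tests are noise free. The constants are not optimized, and we report no experiments. A logarithmic gap remains in Theorem 1.

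## 7 Appendix

### 7.1 Proposition 1: voting and reweighting

We first show that the hypotheses surviving a vote are close to the truth. The proof adapts the double sampling argument for ε-nets (Haussler and Welzl, 1987). Block et al. (2024) prove a related uniform bound for adaptively chosen data. Put
$$\kappa=2+\min\{\log_2n,\ d\log_2(e(1+4\lambda L/d))\}.$$

**Lemma 1.** *Fix the ballots and a hypothesis $h$. Let $V$ be the random leaf of the voting policy that contains $h$. Then*
$$\mathbb E\max_{g\in V}\sum_{t:\,g(t)\ne h(t)}\min\{x_h(t),\bar x_V(t)\}\le\kappa/\lambda .$$

*Proof.* Take a unit-rate Poisson process $\Pi$ on $\mathcal T\times(0,\infty)$, and let $\theta_t$ be its first point on line $t$. Let $\Pi'$ be an independent copy. Only the finitely many points of height at most $\lambda\max_{g,t}x_g(t)$ matter. Define
$$A=\{(t,z):z\le\lambda\bar x_V(t)\},\qquad S_g=\{(t,z):z\le\lambda x_h(t),\ g(t)\ne h(t)\}.$$
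The length of $A\cap S_g$ is $\lambda$ times the sum in the lemma. Let $g^*\in V$ maximize it, with ties broken in a fixed order, and let $Y=|\Pi'\cap A\cap S_{g^*}|$. Both $A$ and $g^*$ depend only on $\Pi$, so $\mathbb E[Y\mid\Pi]$ equals this maximal length. It suffices to show $\mathbb EY\le\kappa$.

Condition on $Z=\Pi\cup\Pi'$. Each point of $Z$ belongs to $\Pi$ or $\Pi'$ according to an independent fair coin. We can simulate the policy on $h$ by uncovering these coins one at a time. In each step, we uncover the coins of all points lying at or below $\lambda$ times the current medians. We then run every test that has an uncovered point of $\Pi$.

Which coin is uncovered next depends only on earlier coins. So for a fixed $S\subseteq Z$, the following event has probability at most $2^{-j}$: at least $j$ points of $S$ are uncovered, and the first $j$ of them lie in $\Pi'$.

If $Y\ge j$, this event occurs for $S=Z\cap S_{g^*}$. Indeed, every point of $Z\cap A$ is uncovered. No uncovered point of $S_{g^*}$ lies in $\Pi$, since its test would have eliminated $g^*$.

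Let $\Phi$ be the number of distinct sets $Z\cap S_g$ for $g\in\mathcal H$. A union bound gives
$$\mathbb E[Y\mid Z]\le\sum_{j\ge1}\min\{1,\Phi2^{-j}\}\le2+\log_2\Phi .$$
Clearly $\Phi\le n$. Let $K$ count the points $(t,z)\in Z$ with $z\le\lambda x_h(t)$. Sauer's lemma gives
$$\Phi\le\sum_{i\le d}\binom Ki\le\binom{K+d}{d}\le\big(e(1+K/d)\big)^d .$$
By (2), $\mathbb EK\le4\lambda L$. Jensen's inequality completes the proof. ∎

*Proof of Proposition 1.* **Cost.** Fix the ballots, the variables $\theta$ and a test $t$. The sets $V$ at which $t$ first qualifies are disjoint. In each of them, at least half of the mass satisfies $\lambda x_h(t)\ge\lambda\bar x_V(t)\ge\theta_t$. Hence
$$Q(t\text{ is run})\le2\,Q(\{h:\theta_t\le\lambda x_h(t)\}).$$
Since $\Pr[\theta_t\le z]\le z$, the expected cost is at most $2\lambda\sum_hQ(h)\sum_tc_tx_h(t)\le4\lambda B$.

**Reweighting.** Fix $h$, and let superscripts denote rounds. Round $i$ multiplies $\sum_tW_h(t)$ by $1+\langle x_h^i,a_h^i\rangle/(2L)$. Also, $a_h^i(t)/(2Lw_t)\in[0,1]$, and $\ln(1+z)\ge z\ln2$ on $[0,1]$. Comparing one final weight with the total gives, for every $t$,
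$$\ln2\sum_i\frac{a^i_h(t)}{2Lw_t}\le\ln m+\sum_i\frac{\langle x_h^i,a_h^i\rangle}{2L}.$$
Multiply by $2Lw_t$ and sum over $T^*(h)$, whose size is at most 1:
$$\ln2\sum_i\sum_{t\in T^*(h)}a_h^i(t)\le2L\ln m+\sum_i\langle x_h^i,a_h^i\rangle. \tag{4}$$

For the right side, note that $\gamma_V(t)\le\rho_V(\{g:g(t)\ne h(t)\})$. Thus, in any round,
$$\langle x_h,a_h\rangle\le\mathbb E_{g\sim\rho_V}\sum_{t:\,g(t)\ne h(t)}\min\{x_h(t),\bar x_V(t)\}.$$
By Lemma 1, its expectation given the earlier rounds is at most $\kappa/\lambda$.

For the left side, let $t$ be a test counted in $\Delta_V$. Under $\mu_V$, the events $t\in T^*(h)$ and $x_h(t)\le\bar x_V(t)$ have probabilities at least $3/4$ and $1/2$. Both hold with probability at least $1/4$. So in any round,
$$\sum_hQ(h)\sum_{t\in T^*(h)}a_h(t)\ge\frac14\sum_VQ(V)\Delta_V .$$
Average (4) over $h\sim Q$, take expectations, and divide by $I\ge\lambda L\ln m$. For a uniformly random round we get
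$$\mathbb E\sum_VQ(V)\Delta_V\le\frac4{\ln2}\cdot\frac{\kappa+2}{\lambda}.$$

It now suffices to check that $\kappa+2\le\lambda/(400k)$. If $\lambda\ge10^4k\log_2n$, this follows from $\kappa+2\le5\log_2n$. Otherwise $\lambda=ykd$ with $y\ge10^4\log_2(kL)\ge10^4$, and
$$\frac{\kappa+2}{d}\le4+\log_2(5e\,ykL)\le8+\log_2y+\frac y{10^4}\le\frac y{400}.\qquad∎$$

### 7.2 Theorem 1: one policy for all decisions

Call $h$ *cheap* if the whole run of $\pi^*$ on $h$ has size at most 1. This holds whenever the run has at most $L$ tests and costs at most $B$. The next lemma follows the heavy path of $\pi^*$, a standard device that is used, for example, by Navidi et al. (2020).

**Lemma 2.** *Suppose the cheap hypotheses have $\mu_V$-mass above $1/4$. Then there is $F\subseteq V$ with $\rho_V(V\setminus F)\le\Delta_V$ such that either $\mu_V(F)<3/4$ or $F$ lies in one leaf of $\pi^*$.*

*Proof.* Call a node of $\pi^*$ heavy if it is reached with $\mu_V$-probability at least $3/4$. The heavy nodes form a path from the root. Let $M$ be the set of their tests.

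The hypotheses of $V$ that reach the last heavy node all begin their runs with $M$. They have mass at least $3/4$, so one of them is cheap. Hence $M$ has size at most 1, and $M\subseteq T^*(h)$ for all of them. It follows that $\sum_{t\in M}\gamma_V(t)\le\Delta_V$.

For each $t\in M$, fix an outcome attaining the minimum in $\gamma_V(t)$. Let $F$ consist of the hypotheses in $V$ that give all of these outcomes. By a union bound, $\rho_V(V\setminus F)\le\Delta_V$.

Suppose $\mu_V(F)\ge3/4$. Any internal node reached by all of $F$ is heavy, so its test is in $M$ and does not split $F$. By induction from the root, $F$ lies in one leaf. ∎

*Proof of Theorem 1.* **Upper bound.** The cost bound is Proposition 1 with $k=1/\epsilon$. At a leaf $V$, predict the leaf of $\pi^*$ that is most likely under $\mu_V$.

All hypotheses are cheap and $\rho_V=\mu_V$, so Lemma 2 applies. In its first case, $\Delta_V>1/4$. In its second case, the prediction fails with probability at most $\Delta_V$. Either way, it fails with probability at most $4\Delta_V$. By Proposition 1, the overall failure probability is at most $\epsilon/16$. Taking the decision that $\pi^*$ would take at the predicted leaf proves (3).

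**Lower bound.** Let $s=L\lfloor1/(4\epsilon)\rfloor\ge3L$, and let $h$ be uniform on $\{1,\dots,s\}^d$. Test $(i,j)$ asks whether $h_i=j$. Each hypothesis is positive on $d$ tests, so the VC dimension is at most $d$.

Suppose $\mathcal C(\pi)\le ds/16$. Some coordinate $i$ receives at most $s/16$ tests in expectation. It receives more than $s/4$ tests with probability at most $1/4$. One of its first $\lfloor s/4\rfloor$ tests is positive with probability at most $1/4$. So with probability at least $1/2$, the final posterior of $h_i$ is uniform on at least $3s/4$ values.

Split $\{1,\dots,s\}$ into $s/L$ blocks of size $L$. For each block, consider deciding whether it contains $h_i$. A policy of depth $L$ does this without error. On the event above, each block has posterior probability at most $4L/(3s)<1/2$, and this probability is the Bayes error for that block. These errors sum to 1. Hence $\pi$ has error at least $L/(2s)\ge2\epsilon$ for some block, contradicting (3). Finally, $ds/16\ge dL/(128\epsilon)$. ∎

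### 7.3 Theorem 2: performance bound for implicit decisions

*Proof.* A feasible policy exists, so every leaf of the tree that runs all tests is accepted. Each stage therefore has a valid candidate. It removes at least one hypothesis, so there are at most $n$ stages. A hypothesis consistent with all observations follows the same path as the true one in every stage, and so lies in the final accepted leaf.

Let $c^*(h)$ be the cost of $\pi^*$ on $h$. For $u\in(0,1)$, define
$$\bar c(u)=\min\{b:P(c^*>b)\le u\},\qquad \bar\ell(u)=\min\{b:P(\ell^*>b)\le u\}.$$
Both functions are nonincreasing. For uniform $u$, they are distributed as $c^*$ and $\ell^*$. Put $\psi(u)=\bar c(u)\,\Lambda(k,\bar\ell(u))$, which is also nonincreasing.

**One stage.** Let $\alpha_j=P(\mathcal H_j)$ and $u=\alpha_j/8$. Stage $j$ tries a triple $(B,L',\lambda)$ with
$$\bar c(u)\le B\le2\bar c(u),\qquad L'=\bar\ell(u),\qquad\Lambda(k,L')\le\lambda\le2\Lambda(k,L').$$
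For this triple, the hypotheses that are not cheap have $Q$-mass at most $1/4$. A leaf that violates the assumption of Lemma 2 has at least $3/4$ of its mass on such hypotheses. These leaves therefore have total mass at most $1/3$.

Let $V$ be any other rejected leaf, and take $F$ from Lemma 2. Recall that $\rho_V=(\mu_V+\nu)/2$.

- If $\mu_V(F)<3/4$, then $\Delta_V\ge1/8$.
- Otherwise $F$ lies in a leaf of $\pi^*$, and hence in a region. Then (1) gives $\Delta_V\ge1/(2k)$.

In both cases $\Delta_V\ge1/(4k)$. By Proposition 1, such leaves have expected total mass at most $1/16$ in a random round.

By Markov's inequality, their mass exceeds $1/6$ with probability at most $3/8$. The cost of the tree exceeds $16\lambda B$ with probability at most $1/4$. So with probability at least $3/8$, one run of Algorithm 1 produces a tree with accepted mass at least $1/2$ and cost at most $16\lambda B\le64\psi(u)$. The $5n$ repetitions make every stage succeed, except with probability $n(5/8)^{5n}\le2^{-n}$.

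**Summing the stages.** Since $\alpha_{j+1}\le\alpha_j/2$, the intervals $(\alpha_j/16,\alpha_j/8]$ are disjoint. Hence
$$\mathcal C(\pi)\le64\sum_j\alpha_j\,\psi(\alpha_j/8)\le1024\int_0^1\psi(u)\,du .$$
The integral is at most $\Lambda(k,L)\,\mathcal C(\pi^*)$. For unit costs, $\bar c=\bar\ell$, and the integral equals $\sum_hP(h)\,\ell^*(h)\,\Lambda(k,\ell^*(h))$. ∎

### 7.4 Proposition 2: oracles

*Proof.* (i) If $V$ lies in no region, consider its members in turn, and delete each one whose removal preserves this property. The result is a minimal set lying in no region, so it has at most $k$ members. The uniform distribution on it satisfies (1).

(ii) Consider the zero-sum game between $V$ and the decisions. With $O(\delta^{-2}\log n)$ best responses, the algorithm of Freund and Schapire (1999) finds a lottery $f$ and a distribution $\nu$ on $V$ such that
$$\max_{h\in V}\mathrm{loss}(h,f)\le\min_a\mathrm{loss}(\nu,a)+\delta/2 .$$
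Accept if the left side is at most $\tau+\delta$. Otherwise every lottery has loss above $\tau+\delta/2$ under $\nu$. A lottery with region $r$ has loss at most $\tau+\nu(V\setminus r)$ under $\nu$. Thus $\nu(V\setminus r)\ge\delta/2$. ∎

### 7.5 Theorem 3: hardness

We use a random partition system in the style of Feige (1998), and make it sparse in the spirit of Kumar et al. (2000). The factor $k$ comes from splitting the labels among $k$ groups, only one of which has to be eliminated.

A *Label Cover* instance consists of a bipartite multigraph with edge set $E$ and no isolated vertices, an alphabet $\Sigma$, and a partial map $\phi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(a,b)$ if $\phi_e$ maps the label of $a$ to the label of $b$. Let $N$ be the size of the instance, so that $|E|,|\Sigma|\le N$. It is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than a fraction $1/\log^2N$ of the edges (Dinur and Steurer, 2014, Corollary 1.4; edge weights can be rounded to multiplicities).

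Fix $\xi\in(0,1/10]$ and an integer $q\ge1$, and let $N$ be large. Set
$$D=N^3,\qquad K=N^q,\qquad G=(1-4\xi)\,k\ln K .$$

**Tests.** There is a *main* test $(a,\sigma,j)$ for each left vertex $a$, label $\sigma$ and index $1\le j\le D\deg(a)$. There are also $N^5$ *extra* tests. Thus $m\le2N^5$.

**Hypotheses.** A hypothesis $h_0$ is negative on every test. For each right vertex $b$, we create $2m$ independent *gadgets*. A gadget draws a uniformly random coloring $\chi:\Sigma\to\{1,\dots,k\}$ and has $k$ groups of $K$ hypotheses. Given $\chi$, each hypothesis of group $i$ is drawn independently as follows.

1. For each $\beta\in\chi^{-1}(i)$, draw an independent uniform edge $e=(a,b)$ at $b$. Mark all pairs $(a,\sigma)$ with $\phi_e(\sigma)=\beta$.
2. For each marked pair, draw an independent uniform index $j$, and make the hypothesis positive on $(a,\sigma,j)$.
3. If $i=1$, make it positive on one uniformly random extra test.

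All other outcomes are negative. We give $h_0$ mass $1-1/m$ and spread the rest uniformly. Then $n\le N^{q+7}$ and $1/p_{\min}\le N^{q+13}$.

**Decisions.** A decision names one group in every gadget, and succeeds on all hypotheses outside the named groups. So a set lies in a region exactly when it misses an entire group of every gadget. This is easy to test, and the Helly number is $k$. Running all extra tests is feasible, since it eliminates either all first groups or all other groups.

**Dimension.** Given the colorings, a hypothesis is positive on $s$ specified tests with probability at most $D^{-s}$. Take $s=2q+15$. The probability that some two hypotheses share $s$ positive tests is at most
$$n^2m^sD^{-2s}\le N^{2q+14}(2/N)^s=o(1).$$
Shattering $s+1$ tests would require such a pair. Thus the VC dimension is at most $2q+15$ with high probability.

**Satisfiable instances.** Let $\sigma(a),\beta(b)$ be a satisfying labeling. Run the $D|E|$ tests $(a,\sigma(a),j)$. In a gadget at $b$, every hypothesis of group $\chi(\beta(b))$ is positive on one of them. If all outcomes are negative, we may therefore stop. Otherwise, which has probability at most $1/m$, we run the extra tests. The expected cost is at most $D|E|+1$.

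**Instances of small value.** Fix a set $X$ of at most $GD|E|$ tests. Let $x(a,\sigma)$ be the fraction of indices $j$ with $(a,\sigma,j)\in X$, and let $s_a=\sum_\sigma x(a,\sigma)$. For a uniform edge $(a,b)$, we have $\mathbb E\,s_a\le G$. Define
$$y(b,\beta)=\mathbb E_{e=(a,b)\text{ at }b}\Big[1-\prod_{\sigma:\,\phi_e(\sigma)=\beta}(1-x(a,\sigma))\Big].$$

**Lemma 3.** *Some $b$ satisfies $\sum_\beta y(b,\beta)\le(1+\xi)G$ and $\max_\beta y(b,\beta)\le\xi$.*

*Proof.* Draw $b$ as the endpoint of a uniform edge. Then $\mathbb E\sum_\beta y(b,\beta)\le\mathbb E\,s_a\le G$. By Markov's inequality, the first condition holds with probability at least $\xi/2$.

Suppose every such $b$ has a label $\beta(b)$ with $y(b,\beta(b))>\xi$. Label the other right vertices arbitrarily. For $e=(a,b)$, put
$$z_e=\sum_{\sigma:\,\phi_e(\sigma)=\beta(b)}x(a,\sigma).$$
Then $\mathbb E\min\{1,z_e\}\ge\xi^2/2$. The edges with $s_a>4G/\xi^2$ contribute at most $\xi^2/4$ to this expectation.

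Give each $a$ with $s_a>0$ the label $\sigma$ with probability $x(a,\sigma)/s_a$. This satisfies $e$ with probability $z_e/s_a$, so the expected fraction of satisfied edges is at least $\xi^4/(16G)$. For large $N$ this exceeds $1/\log^2N$, a contradiction. ∎

Consider a gadget at this vertex $b$. For each $i$, the quantity $\sum_{\beta\in\chi^{-1}(i)}y(b,\beta)$ is a sum of independent variables in $[0,1]$, with mean at most $(1+\xi)G/k$. Since $G/k=\Theta(\log N)$, a Chernoff bound shows that all $k$ of these sums are at most $(1+\xi)^2G/k$ with probability $1-o(1)$.

Fix such a coloring. The set $X$ contains at most half of the extra tests. So a hypothesis of group $i$ is negative on all of $X$ with probability at least
$$\frac12\prod_{\beta\in\chi^{-1}(i)}(1-y(b,\beta))\ \ge\ \frac12\exp\Big(-\frac{(1+\xi)^2G}{(1-\xi)k}\Big)\ \ge\ \frac12K^{-(1-\xi)} .$$
The product is a lower bound because counting a marked pair more than once only decreases it. The next step uses $1-y\ge e^{-y/(1-\xi)}$ for $0\le y\le\xi$. The last uses $(1+\xi)^2(1-4\xi)\le(1-\xi)^2$.

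A group thus has no such hypothesis with probability at most $\exp(-K^\xi/2)$. So with probability at least $1/2$, all $k$ groups of the gadget have a member that is negative on $X$. The probability that this fails for all $2m$ gadgets at $b$ is at most $2^{-2m}$.

Take a union bound over the at most $2^m$ sets $X$. With probability at least $1-2^{-m}$, every feasible policy runs more than $GD|E|$ tests on $h_0$.

**The gap.** For large $N$, the optimal costs in the two cases differ by a factor of at least
$$\frac{(1-1/m)\,GD|E|}{D|E|+1}\ge(1-5\xi)\,kq\ln N .$$
For (a), this is at least $(1-5\xi)\frac q{q+13}\,k\ln(1/p_{\min})$, and we take $\xi$ small and $q$ large. For (b), take $\xi=1/10$ and $q=\lfloor(d-15)/2\rfloor\ge d/4$. Since $\ln(km)\le6\ln N$, the gap is at least $kd\ln(km)/48$. An algorithm with either stated ratio would therefore put NP in BPP. This proves Theorem 3. ∎

The same instances show that the factor $1/\delta$ from Proposition 2(ii) is necessary. For $\delta<1/2$, take $k=\lceil1/\delta\rceil-1$, $\tau=0$ and the zero-one loss. Best responses are found gadget by gadget. In each gadget, any lottery names some group with probability at least $1/k>\delta$. So a lottery has loss at most $\delta$ throughout $V$ only if $V$ lies in a region.
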